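\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb, enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\expec}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tv}{\tilde v}
\newcommand{\bl}{\bar\lambda}
\newcommand{\ha}{\hat\alpha}

\title{A cube root law for asymptotic Glosten Milgrom equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
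This paper studies the Glosten Milgrom model beyond its Kyle limit. Orders have size $\delta$, the insider may cancel noise orders, and prices may depend on the whole order history. The asset value is a smooth function of a normal variable, with slope bounded above and away from zero. We consider equilibria in which prices are rational, the insider forgoes $o(\delta^{5/3})$ of her optimal profit, and the law of the noise flow has a density with bounded second moment relative to the law of the total flow. In all of them her profit is the Kyle profit times $1-\sqrt{2/\pi}\,\delta$, plus an explicit term of order $\delta^{5/3}$, up to $o(\delta^{5/3})$. Although the bid-ask spread is of order $\delta$, she asymptotically abstains from trading in an explicit band whose width is of order $\delta^{1/3}$. Such equilibria exist under every finite bound on her order intensity which is at least the noise intensity.
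\end{abstract}

\maketitle

\section{Introduction}

Market microstructure has two standard descriptions of informed trading. In Kyle \cite{Kyle} a market maker clears the aggregate order flow at a single price, and in continuous time the noise demand is a Brownian motion, cf. \cite{Back}. In Glosten and Milgrom \cite{GM} he executes orders one at a time, and so quotes a bid and an ask. Back and Baruch \cite{BB} place a strategic insider in the second model, with noise orders of size $\delta$ arriving at Poisson times, and relate it to the first as $\delta\downarrow0$. The limit has no spread. Hence it does not tell how much the spread protects noise traders, or how it changes the way the insider trades.

For suitable Bernoulli asset values, \c{C}etin and Xing \cite{CX} construct exact equilibria in a market where the insider may cancel noise orders, and prove their convergence. Li and Xing \cite{LX} show that this construction breaks down with three or more values. They introduce \emph{asymptotic equilibria}, in which prices are exactly rational while the insider forgoes a vanishing amount of profit. For finitely many values they construct such equilibria and prove convergence to the Kyle equilibrium, without a rate. In discrete time, \cite{KL} treats finite Kyle games and \cite{Sonntag} gives approximate equilibria for frequent auctions. An expansion of the linear Kyle equilibrium in a small exogenous quadratic cost is obtained in \cite{BD}. To our knowledge, no correction to the Kyle limit has been identified for a Glosten Milgrom market with a continuously distributed value.

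In this paper we identify the first two corrections, and the behavior behind the second. Our starting point is the observation in \cite{LX} that the insider's loss is governed by the time spent at the level where she turns from buyer to seller. For a standard normal value our results read as follows. The insider's expected profit, which is also the loss of the noise traders, equals
\begin{equation}\label{eq: gauss}
 1-\sqrt{\frac2\pi}\,\delta+\frac{9}{5\sqrt{2\pi}}\Big(\frac32\Big)^{2/3}\delta^{5/3}+o(\delta^{5/3}).
\end{equation}
Moreover she trades a negligible fraction of Kyle's volume while
\begin{equation}\label{eq: gauss band}
 |\text{value}-\text{price}|<\Big(\frac32\,\delta\,(1-t)\Big)^{1/3},
\end{equation}
and just outside this band she trades, on average, at Kyle's rate. Thus she passes up mispricings which are far larger than the spread $2\delta$. For other smooth distributions the band and the last coefficient change, but the first order discount $1-\sqrt{2/\pi}\,\delta$ does not.

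These statements concern every asymptotic equilibrium which has loss $o(\delta^{5/3})$ and is \emph{weakly inconspicuous}, cf. Theorems \ref{thm: profit} and \ref{thm: band}. The latter condition is a moment bound on a likelihood ratio. It relaxes the requirement in \cite{CX,LX} that the total order flow has exactly the law of the noise flow. No form is imposed on the pricing rule. Theorem \ref{thm: exist} shows that such equilibria exist when the insider's order intensity has a finite bound, which may be arbitrarily large. We do not prove that exact equilibria exist, and the discrete distributions of \cite{LX} are not covered.

No-trade regions of width $\delta^{1/3}$ are familiar from portfolio choice with proportional costs, cf. \cite{SS,WW,JS}. There a risk averse investor balances trading costs $\delta/w$ against a displacement loss $w^2$, where $w$ is the width. Here everyone is risk neutral, the spread is endogenous, and the balance is different. A band of width $w$ saves spread costs of order $\delta w^2$, and it distorts the release of information at a cost of order $w^5$. This gives the same width, but the exponent $5/3$ in place of $2/3$.

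The proof follows the posterior distribution through its maximal covariance with a normal variable. This functional, and the Gaussian isoperimetric function in its integral representation, go back in repeated games to Mertens and Zamir \cite{MZ} and De Meyer \cite{DM}. See \cite{BCEL} for optimal transport in Kyle's model, and \cite{BM} for the martingale use of the isoperimetric function. Our main new tool is a pointwise inequality, Proposition \ref{prop: local}, which bounds the rate at which profit is lost at an arbitrary posterior and is sharp to order $\delta^{5/3}$. It is attained by strategies which depend on the value through its rank in the posterior, as in the posterior matching scheme \cite{SF}.

Section \ref{sec: main} contains the model and the main results. The profit is decomposed in Section \ref{sec: decomp} and bounded from above in Section \ref{sec: upper}. Strategies which attain the bound are constructed in Section \ref{sec: band}. The theorems are proved in Section \ref{sec: proofs}, and a fixed point argument is given in the Appendix.

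\section{Main results}\label{sec: main}

\subsection{The model}
A risky asset is traded on $[0,1]$ at zero interest. Its value $\tv$ is known to the insider from the start and is announced at time $1$. Throughout the paper we impose the following.

\begin{ass}\label{ass: P}
$\tv=P(\xi)$, where $\xi$ is standard normal, $P\in C^4(\Real)$, $\inf P'>0$, and the first four derivatives of $P$ are bounded.
\end{ass}

All orders have size $\delta$, and all agents are risk neutral.
\begin{itemize}
\item \emph{Noise traders} send buy and sell orders according to independent Poisson processes with intensity $\beta=1/(2\delta^2)$.
\item The \emph{insider} sends her own buy and sell orders with intensities $\theta^+$ and $\theta^-$. She also takes the other side of noise buy and sell orders with intensities $c^+$ and $c^-$. These canceled orders never reach the market maker.
\item The \emph{market maker} observes the numbers $N^+$ and $N^-$ of buy and sell orders which reach him. The net demand is $Y=\delta(N^+-N^-)$.
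\end{itemize}
Let $(\Omega,(\F_t))$ be the canonical space of two counting processes $N^\pm$ without common jumps. Under $\prob^0$ they are independent Poisson processes with intensity $\beta$. Fix a \emph{speed limit} $\Theta\in[\beta,\infty]$, which may depend on $\delta$.

\begin{defn}
An \emph{admissible strategy} $\sigma$ consists of finite $\F$-predictable processes $\theta^\pm_t(v)\in[0,\Theta]$ and $c^\pm_t(v)\in[0,\beta]$, jointly measurable with $v\in\Real$, and a probability $\prob$ on $\Real\times\Omega$, such that
\begin{enumerate}[i)]
\item the first coordinate $\tv$ has the law in Assumption \ref{ass: P};
\item in the filtration enlarged by $\tv$, $N^\pm$ has intensity $\lambda^\pm_t(\tv)$, where $\lambda^\pm=\beta+\theta^\pm-c^\pm$;
\item $\expec\int_0^1(1+|\tv|)(\theta^+_t+\theta^-_t)\,dt<\infty$.
\end{enumerate}
The insider's buying and selling rates are $\alpha^B=\delta(\theta^++c^-)$ and $\alpha^S=\delta(\theta^-+c^+)$.
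\end{defn}

\begin{defn}
A \emph{pricing rule} $\mathbf p=(p,p^+,p^-)$ is a triple of $\F$-predictable processes. The ask is $p^+$, the bid is $p^-$, and cancellations are executed at $p$. We call $(\sigma,\mathbf p)$ a \emph{rational pair} if, $dt\otimes\prob$-a.e.,
\[
 p_t=\expec[\tv\,|\,\F_{t-}],\qquad p^\pm_t\,\expec[\lambda^\pm_t\,|\,\F_{t-}]=\expec[\tv\lambda^\pm_t\,|\,\F_{t-}].
\]
\end{defn}

The insider's expected profit is
\begin{equation}\label{eq: profit}
 \cJ(\sigma,\mathbf p)=\delta\,\expec\int_0^1\sum\pm\big[(\tv-p^\pm_t)\theta^\pm_t-(\tv-p_t)c^\pm_t\big]\,dt .
\end{equation}
Here and below $\sum$ runs over the two signs. Her \emph{loss} is $\cL(\sigma,\mathbf p)=\sup_{\sigma'}\cJ(\sigma',\mathbf p)-\cJ(\sigma,\mathbf p)$, where the supremum is over admissible strategies for which the integrand in \eqref{eq: profit} is integrable.

\begin{defn}\label{def: eq}
An \emph{asymptotic equilibrium} is a family of rational pairs, indexed by $\delta\downarrow0$, whose losses tend to zero. It is \emph{weakly inconspicuous} if, for some $M$ independent of $\delta$, we have $\prob^0\ll\prob$ on $\F_1$ and
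\begin{equation}\label{eq: weak}
 \expec^0[\cZ^2]\le M,\qquad\text{where } \cZ=\frac{d\prob^0}{d\prob}\Big|_{\F_1}.
\end{equation}
\end{defn}

\begin{rem}
The market is that of \cite{CX,LX}, written in terms of intensities. Strategies which use private randomization are included, since projecting their intensities on the filtration of $(\tv,N^\pm)$ changes neither prices nor profit. We exclude insider orders placed simultaneously with a noise order in the same direction; these are not used in the equilibria of \cite{CX,LX}. In those papers $\Theta=\infty$, the price is an increasing function of $Y_t$ at each time, and $\cZ=1$.
\end{rem}

\subsection{The insider's profit}
Define
\[
 H(r,y)=\expec[P(y+\sqrt r\xi)],\qquad \Lambda(r,y)=\partial_yH(r,y),\qquad \Pi_0=\expec[\xi P(\xi)]=\expec[P'(\xi)].
\]
In the Kyle equilibrium of \cite{Back} the price is $H(1-t,Y_t)$, the price impact is $\Lambda(1-t,Y_t)$, the insider trades at rate $(\xi-Y_t)/(1-t)$, and her expected profit is $\Pi_0$. With $B$ a Brownian motion, set
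\begin{gather*}
 \Pi(\delta)=\Pi_0\Big(1-\sqrt{\frac2\pi}\,\delta\Big)+\kappa\,\delta^{5/3},\\
 \kappa=\frac{3}{10\sqrt{2\pi}}\Big(\frac32\Big)^{2/3}\int_0^1\expec\bigg[\frac{\Lambda(1-t,B_t)^{5/3}}{P'(B_t)^{2/3}}\bigg]\frac{dt}{(1-t)^{5/6}} .
\end{gather*}

\begin{thm}\label{thm: profit}
Let Assumption \ref{ass: P} hold, let $\Theta\in[\beta,\infty]$, and let $\delta$ be small.
\begin{enumerate}[i)]
\item Every rational pair satisfies $\cJ\le\Pi(\delta)+C\delta^{11/6}\log(1/\delta)$.
\item Every rational pair with \eqref{eq: weak} satisfies $\cJ\ge\Pi(\delta)-2\cL-C\delta^{11/6}\log(1/\delta)$.
\end{enumerate}
The constant $C$ and the threshold for $\delta$ depend only on $P$ and, in ii), on $M$. In particular, $\cJ=\Pi(\delta)+o(\delta^{5/3})$ in every weakly inconspicuous asymptotic equilibrium with loss $o(\delta^{5/3})$.
\end{thm}

\subsection{The no-trade band}
Let $y_t$ be the demand which would produce the current price in Kyle's model, so that $H(1-t,y_t)=p_t$. Put
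\[
 x_t=\frac{\xi-y_t}{\delta^{1/3}},\qquad w_t=\bigg(\frac{3(1-t)\Lambda(1-t,y_t)}{2P'(y_t)}\bigg)^{1/3}.
\]

\begin{thm}\label{thm: band}
Let Assumption \ref{ass: P} hold. Consider rational pairs with $\cJ=\Pi(\delta)+o(\delta^{5/3})$, for example a weakly inconspicuous asymptotic equilibrium with loss $o(\delta^{5/3})$. For every continuous $\chi$ with compact support, the following converge to zero in $dt\otimes\prob$-measure as $\delta\downarrow0$:
\begin{gather*}
 \delta^{-2/3}\,\expec[\chi(x_t)\alpha^B_t\,|\,\F_{t-}]-\frac1{\sqrt{2\pi}(1-t)^{3/2}}\int_{w_t}^\infty\chi(x)\,|x|\,dx,\\
 \delta^{-2/3}\,\expec[\chi(x_t)\alpha^S_t\,|\,\F_{t-}]-\frac1{\sqrt{2\pi}(1-t)^{3/2}}\int_{-\infty}^{-w_t}\chi(x)\,|x|\,dx,\\
 \pm\,\delta^{-1}(p^\pm_t-p_t)-\Lambda(1-t,y_t).
\end{gather*}
\end{thm}

Kyle's strategy satisfies the first two relations with $w_t$ replaced by $0$. So on the scale $\delta^{1/3}$ the trading in the band $|x_t|<w_t$ disappears, and the rest is unchanged. When $P(y)=y$, Theorems \ref{thm: profit} and \ref{thm: band} give \eqref{eq: gauss} and \eqref{eq: gauss band}.

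\subsection{Existence}
Section \ref{sec: band} constructs an explicit \emph{band strategy} $\sigma^0$, under which the order flow has law $\prob^0$.

\begin{thm}\label{thm: exist}
Let Assumption \ref{ass: P} hold and fix $\epsilon\in(0,1)$. For all small $\delta$ and every finite $\Theta\ge\beta$, there is a rational pair in which the insider follows $\sigma^0$ with probability $1-\epsilon$, and
\[
 \cZ\le(1-\epsilon)^{-1},\qquad \cL\le C\delta^{11/6}\log(1/\delta).
\]
The constant $C$ and the threshold for $\delta$ depend only on $P$ and $\epsilon$, not on $\Theta$.
\end{thm}

\begin{rem}
Condition \eqref{eq: weak} prevents the market maker from quoting punitive spreads after histories which are typical for noise but very rare in equilibrium. We do not know whether it can be dropped from Theorem \ref{thm: profit} ii). Finiteness of $\Theta$ is used only in the Appendix.
\end{rem}

\section{A decomposition of the profit}\label{sec: decomp}

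From now on $\delta$ is small. Constants $C$, and those in $O(\cdot)$, depend only on $P$ and on the parameters $A$, $M$, $\epsilon$ where these appear. Set
\[
 L=\log(1/\delta),\qquad r=r_t=1-t+\delta^2,\qquad h=h_t=\delta/\sqrt r .
\]
Then $\delta/2\le h\le1$, $\int_0^1h\,dt=2\delta+O(\delta^2)$, $\int_0^1h^{5/3}dt\le6\delta^{5/3}$ and $\int_0^1dt/r\le CL$.

In this section and the next, a rational pair is fixed. Let $\mu=\mu_t$ be the conditional law of $\tv$ given $\F_t$, and $F$ its distribution function. We omit the time index, use left limits in integrands, and write a bar for integration against $\mu$. By the filtering equation for point processes \cite[Chapter IV]{Bremaud}, $N^\pm$ has $\F$-intensity $\bl^\pm$ and, for $f$ of linear growth,
\[
 d\mu(f)=\sum(\mu^\pm-\mu)(f)\,(dN^\pm-\bl^\pm dt),\qquad \mu^\pm(dv)=\lambda^\pm(v)\mu(dv)/\bl^\pm .
\]
Let $F^\pm$ be the distribution function of $\mu^\pm$, and define
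\[
 s^\pm=\pm(p^\pm-p),\qquad k^\pm=\beta-\bar c^\pm,\qquad q^\pm=k^\pm/\bl^\pm\in[0,1].
\]
When $\bl^\pm=0$ we put $\mu^\pm=\mu$ and $q^\pm=1$. Thus $s^\pm$ are the half spreads, and $q^\pm$ is the probability that an observed order comes from a noise trader. Introduce
\begin{equation}\label{eq: I}
\begin{gathered}
 I=\delta\sum\pm\int_0^\cdot q^\pm(dN^\pm-\bl^\pm dt),\\
 \cC=\frac{\delta^2}2\sum(\beta-q^\pm k^\pm)=\frac{\delta^2}2\sum(\bar c^\pm+q^\pm\bar\theta^\pm)\in[0,\tfrac12].
\end{gathered}
\end{equation}
Since $0\le\beta-q^2k\le2(\beta-qk)$ for each sign,
\begin{equation}\label{eq: moments}
 \delta^2\sum(q^\pm)^2\bl^\pm=1-2\cC,\qquad \Big|\delta^3\sum\pm(q^\pm)^3\bl^\pm\Big|\le4\delta\cC,\qquad \delta^4\sum(q^\pm)^4\bl^\pm\le\delta^2 .
\end{equation}
By Taylor's formula, the drift of $f(I)$ is therefore
\begin{equation}\label{eq: drift}
 (\tfrac12-\cC)f''(I)+O(\delta\cC+\delta^2)\qquad\text{or}\qquad \tfrac12f''(I)+O(\cC+\delta),
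\end{equation}
when the derivatives of $f$ of orders two to four, or two to three, respectively, are bounded. Put $\cC_*=\expec\int_0^1\cC\,dt$. Applying the second form to solutions of the backward heat equation gives
\begin{equation}\label{eq: clt}
 \expec f(I_t)=\expec f(B_t)+O(\delta+\cC_*),\qquad f\in C^3_b .
\end{equation}

\begin{lem}\label{lem: account}
$\expec[\tv I_t]=\delta\,\expec\int_0^t\sum k^\pm s^\pm\,du$, and $\cJ=\expec[\tv I_1]$. In particular $|\cJ|\le C$.
\end{lem}

\begin{proof}
The price is a square integrable martingale with jumps $\pm s^\pm$. Its predictable covariation with $I$ has density $\delta\sum q^\pm s^\pm\bl^\pm$, which gives the first identity. The integrand in \eqref{eq: profit} equals
\begin{equation}\label{eq: integrand}
 \sum\big[\pm(\tv-p)(\lambda^\pm-\beta)-s^\pm\theta^\pm\big].
\end{equation}
By rationality, its $\mu$-average is $\sum s^\pm(\bl^\pm-\bar\theta^\pm)=\sum s^\pm k^\pm$. Finally, $\expec[I_1^2]\le1$.
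\end{proof}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $J=\varphi\circ\Phi^{-1}$, with $J(0)=J(1)=0$. Then $J'=-\Phi^{-1}$ and $J''=-1/J$. If $Q$ is the quantile function of $\mu$, set
\[
 K(\mu)=\int_\Real J(F(x))\,dx=\int_0^1Q(u)\Phi^{-1}(u)\,du .
\]
We compare $\mu$ with the law $\nu$ of $P(I+\sqrt r\,\xi')$ given $I$, where $\xi'$ is an independent standard normal variable. This is the posterior in Kyle's model. Unless arguments are shown, $\Lambda=\Lambda(r,I)$. Define
\[
 W=\|Q-Q_\nu\|_{L^2(0,1)},\qquad e=h+W/\sqrt r,\qquad W_*=\sup_{t\le1}(\expec W_t^2)^{1/2}<\infty .
\]
Thus $W$ is the quadratic Wasserstein distance between $\mu$ and $\nu$. Note that
\begin{equation}\label{eq: he}
 \expec\int_0^1he\,dt\le C\delta L(W_*+\delta).
\end{equation}

\begin{lem}\label{lem: W}
With $\omega(u)=(u(1-u))^{3/4}$, we have
\begin{gather*}
 |p-H(r,I)|\le W,\qquad |K(\mu)-\sqrt r\Lambda|\le W,\\
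 \int\omega(F)\,dx\le C\sqrt r(1+e),\qquad \sup|F-F_\nu|\le Ce^{2/3}.
\end{gather*}
\end{lem}

\begin{proof}
The mean of $\nu$ is $H(r,I)$, and $K(\nu)=\sqrt r\Lambda$ by Gaussian integration by parts. The first two bounds then follow from the Cauchy--Schwarz inequality. By Chebyshev's inequality, $\int\omega(F)dx$ is at most six times the standard deviation of $\mu$, which is at most $C\sqrt r+W$. Finally, $\nu$ has a density bounded by some $m\le C/\sqrt r$. If $F(x)-F_\nu(x)=d>0$, then $Q_\nu(u)-Q(u)\ge(u-F_\nu(x))/m$ for $F_\nu(x)<u<F(x)$. Hence $W^2\ge d^3/(3m^2)$. The case $d<0$ is symmetric.
\end{proof}

The rate at which profit is lost, relative to Kyle's model, is
\begin{equation}\label{eq: R}
 R=\frac{K(\mu)}{2\sqrt r}+\sum\big(\sqrt r\,\bl^\pm\cB^\pm-\delta k^\pm s^\pm\big),
\end{equation}
where
\[
 \cB^\pm=\int\big[J(F)+J'(F)(F^\pm-F)-J(F^\pm)\big]dx\ge0 .
\]
The integrand is understood to be zero where $F\in\{0,1\}$, since $F^\pm=F$ there.

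\begin{prop}\label{prop: decomp}
There is $c>0$, depending only on $P$, such that
\begin{gather}
 \Pi_0-\cJ=\expec\int_0^1R\,dt+\delta\,\expec K(\mu_1)+O(\delta^2),\label{eq: master}\\
 c\,\expec W_t^2\le\expec\int_0^t(R-\Lambda\cC)\,du+C\delta(\delta+\cC_*),\qquad t\le1.\label{eq: Wt}
\end{gather}
\end{prop}

\begin{proof}
For fixed $x$, $F_t(x)$ is a bounded martingale, absorbed at $0$ and $1$. Stop it when it leaves $(1/n,1-1/n)$, apply It\^o's formula to $J(F_t(x))$, let $n\to\infty$, and integrate in $x$. By monotone convergence and Tonelli's theorem,
\[
 \expec K(\mu_t)=\Pi_0-\expec\int_0^t\sum\bl^\pm\cB^\pm\,du .
\]
The product rule and Lemma \ref{lem: account} then give
\begin{equation}\label{eq: KR}
 \sqrt{r_t}\,\expec K(\mu_t)+\expec[\tv I_t]=\sqrt{1+\delta^2}\,\Pi_0-\expec\int_0^tR\,du .
\end{equation}
At $t=1$ this is \eqref{eq: master}.

Let $\Gamma$ be a primitive of $P$, let $\Gamma^*$ be its convex conjugate, and put $\Gamma(r,y)=\expec\Gamma(y+\sqrt r\xi)$. By Assumption \ref{ass: P}, $\Gamma^*(x)+\Gamma(y)-xy$ lies between two positive multiples of $(x-P(y))^2$. Substituting $x=Q(u)$ and $y=I+\sqrt r\,\Phi^{-1}(u)$ and integrating in $u$, we find that
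\[
 \mathcal T_t=\mu_t(\Gamma^*)+\Gamma(r_t,I_t)-I_t\int v\,\mu_t(dv)-\sqrt{r_t}K(\mu_t)
\]
lies between the same multiples of $W_t^2$. In particular $\mathcal T_0=O(\delta^4)$. The expectation of the first term is constant. By \eqref{eq: drift}, the second has drift $-\Lambda\cC+O(\delta\cC+\delta^2)$. The last two are given by \eqref{eq: KR}. This proves \eqref{eq: Wt}.
\end{proof}

\section{An upper bound for the profit}\label{sec: upper}

We first bound $R$ from below, pointwise in $(t,\omega)$. Consider the weighted trading rates
\[
 \ha^B=\delta(q^+\theta^++q^-c^-),\qquad \ha^S=\delta(q^-\theta^-+q^+c^+),\qquad \ha=\ha^B-\ha^S .
\]
By \eqref{eq: I},
\begin{equation}\label{eq: volume}
 \tfrac\delta2\,\mu(\ha^B+\ha^S)\le\cC .
\end{equation}
For a Lipschitz function $g$, put $T(g)=r^{-1/2}\int(g'-\frac12g'^2)J(F)\,dx$.

\begin{lem}\label{lem: dual}
We always have $R\ge-Ch(1+e)$. Moreover there is $C_1$ such that, if $e\le1$, $|g'|\le1$ and $\int|g'|\,dx\le3\delta\sup P'$, then
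\begin{equation}\label{eq: dual}
 R\ge\Lambda\cC+T(g)-\mu\big((g-\mu(g))\ha\big)-C_1e(\cC+h).
\end{equation}
\end{lem}

\begin{proof}
Let $\Psi(z)=\varphi(z)+z\Phi(z)$. The tangent lines of the concave function $J$ give $J(u')\le\Psi(y)-yu'$ for all $y\in\Real$ and $u'\in[0,1]$. Hence, for $u=\Phi(z)$ and $|\tau|\le2$,
\begin{align*}
 J(u)+J'(u)(u'-u)-J(u')&\ge\tau(u'-u)-\big[\Psi(z+\tau)-\Psi(z)-\tau\Phi(z)\big]\\
 &\ge\tau(u'-u)-\frac{\tau^2}2J(u)-\frac{\tau^3}6\varphi'(z)-C\tau^4\omega(u).
\end{align*}
Note also that $|\varphi'(z)|\le C\omega(u)$. Let $g$ be bounded with $|g'|\le1$. Apply this inequality with $u=F(x)$, $u'=F^\pm(x)$ and $\tau=\tau^\pm(x)=\mp hq^\pm(1-g'(x))$. For Lipschitz $f$,
\[
 \bl^\pm\int f'(F-F^\pm)\,dx=\bl^\pm(\mu^\pm-\mu)(f)=\mu\big((f-\mu(f))(\theta^\pm-c^\pm)\big).
\]
The linear terms therefore contribute
\[
 \sqrt r\sum\bl^\pm\int\tau^\pm(F^\pm-F)\,dx=\delta\sum k^\pm s^\pm-\mu\big((g-\mu(g))\ha\big).
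\]
By \eqref{eq: moments} and Lemma \ref{lem: W}, the other terms contribute at least
\[
 -\frac{1-2\cC}{2\sqrt r}\int(1-g')^2J(F)\,dx-C(h\cC+h^2)(1+e).
\]
Substituting in \eqref{eq: R}, we obtain
\[
 R\ge\cC\,\frac{K(\mu)}{\sqrt r}+(1-2\cC)T(g)-\mu\big((g-\mu(g))\ha\big)-C(h\cC+h^2)(1+e).
\]
The choice $g=0$ gives the first claim. For the second, use $K(\mu)/\sqrt r\ge\Lambda-e$, $|T(g)|\le Ch$ and $h\le e$.
\end{proof}

For $a\in\{1,2\}$ define
\begin{equation}\label{eq: gamma}
 b_a(r,y)=\bigg(\frac{3ah\Lambda(r,y)}{2P'(y)}\bigg)^{1/3},\qquad \gamma_a=\varphi(0)\,ah\Lambda\Big(1-\frac3{10}b_a(r,I)^2\Big).
\end{equation}
The case $a=1$ gives the sharp bound. The case $a=2$ will give control of $W$.

\begin{prop}\label{prop: local}
There is $C_2$ such that, for $a\in\{1,2\}$,
\[
 R+(a-1)\Lambda\cC\ge\gamma_a-C_2\,he .
\]
\end{prop}

\begin{proof}
Fix a small $e_0>0$, depending only on $P$. If $e>e_0$, the claim follows from the first part of Lemma \ref{lem: dual}, because $|\gamma_a|\le Ch$. So let $e\le e_0$.

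Write $b=b_a(r,I)\le Ce^{1/3}$, $\rho=\sqrt rP'(I)b$ and $\ell=a\Lambda-C_1e$, where $e_0$ is so small that $C_1e\le\Lambda/2$. Let $\psi(x)=(3x-x^3)/2$ on $[-1,1]$ and $\psi(x)=\operatorname{sgn}x$ elsewhere. Take
\[
 g(v)=\frac{\delta\ell}2\,\psi\Big(\frac{v-m}\rho\Big),
\]
where $m$ is chosen, by continuity, so that $\mu(g)=0$. Then
\begin{equation}\label{eq: g'}
 g'(m+\rho x)=\frac{\ell}{a\Lambda}\,\frac{b^2}2\,(1-x^2)_+,
\end{equation}
so Lemma \ref{lem: dual} applies. Together with \eqref{eq: volume}, it gives
\begin{equation}\label{eq: slack}
 R+(a-1)\Lambda\cC\ge T(g)-C_1he+\frac{\delta\ell}2\,\mu\big((1-\psi)\ha^B+(1+\psi)\ha^S\big),
\end{equation}
where $\psi$ is evaluated at $(v-m)/\rho$. The last term is nonnegative.

To estimate $T(g)$, let $\zeta$ be a random variable with density $\psi'/2$, and let $E$ denote its expectation. Then $E\zeta=0$ and $E\zeta^2=1/5$, and $\mu(g)=0$ means that $EF(m+\rho\zeta)=1/2$. Write $F_\nu(v)=\Phi(z(v))$, with $z(v)=(P^{-1}(v)-I)/\sqrt r$. We claim that, uniformly for $x$ in bounded sets,
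\begin{equation}\label{eq: local}
\begin{gathered}
 z(m+\rho x)=bx+O(e^{2/3}),\qquad F(m+\rho x)=\tfrac12+\varphi(0)bx+O(e^{2/3}),\\
 J(F(m+\rho x))=\varphi(0)\big(1-\tfrac12b^2x^2\big)+O(e).
\end{gathered}
\end{equation}
Indeed, Lemma \ref{lem: W} gives $E\Phi(z(m+\rho\zeta))=1/2+O(e^{2/3})$. Since $z(m+\rho x)$ varies by $O(b)$ on bounded sets, it is $O(e^{1/3})$ there. As $z'=1/(\sqrt rP'(I+\sqrt rz))$, it follows that $z(m+\rho x)=z(m)+bx+O(e^{2/3})$. Averaging $\Phi(z)=1/2+\varphi(0)z+O(z^3)$ over $\zeta$ shows that $z(m)=O(e^{2/3})$. This gives the first two relations. The third follows from
\[
 J(u)=\varphi(0)-\frac{(u-1/2)^2}{2\varphi(0)}+O(|u-1/2|^3).
\]

Now \eqref{eq: g'}, \eqref{eq: local} and $\ell\le a\Lambda$ yield
\begin{align*}
 T(g)&=h\ell\,E\Big[\big(1-\tfrac12g'(m+\rho\zeta)\big)J(F(m+\rho\zeta))\Big]\\
 &\ge\varphi(0)h\ell\Big(1-\frac{b^2}5-\frac{b^2}{10}\Big)-Che\ge\gamma_a-Che .\qedhere
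\end{align*}
\end{proof}

We now integrate. Set
\[
 \Delta=\Pi(\delta)-\cJ,\qquad D=\Delta_++\delta^{5/3},\qquad S=R-\gamma_1+C_2he\ge0,\qquad d^\pm=s^\pm-\delta q^\pm\Lambda .
\]
Taking $g=0$ in \eqref{eq: dual} gives $R\ge\Lambda\cC/2-Ch$ when $e\le e_0$. Therefore
\begin{equation}\label{eq: C small}
 \cC\le C(S+h)\qquad\text{when }e\le e_0 .
\end{equation}

\begin{prop}\label{prop: stable}
Every rational pair satisfies
\begin{enumerate}[i)]
\item $W_*^2\le CD$;
\item $\big|\Delta-\expec\int_0^1S\,dt\big|\le C\delta L\sqrt D$;
\item $\expec\int_0^1\sum\bl^\pm(d^\pm)^2dt\le CLD$.
\end{enumerate}
\end{prop}

\begin{proof}
Combining \eqref{eq: master} with \eqref{eq: Wt} at $t=1$, and using $K\ge0$, we get $\cC_*\le C(\Delta_++\delta)$. The functions $\Lambda(r,\cdot)$ and $\Lambda(r,\cdot)^{5/3}(P')^{-2/3}$ are bounded in $C^3_b$. Moreover
\[
 \expec\Lambda(r_t,B_t)=\Pi_0+O(\delta^2),\qquad \delta^{5/3}\int_0^1\big[(1-t)^{-5/6}-r^{-5/6}\big]dt=O(\delta^2),
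\]
and $\Lambda(r,y)=\Lambda(1-t,y)+O(\delta^2)$. Hence \eqref{eq: clt} and \eqref{eq: gamma} give
\[
 \expec\int_0^1\gamma_1\,dt=\Pi_0-\Pi(\delta)+O\big(\delta(\delta+\cC_*)\big).
\]
By Lemma \ref{lem: W}, $\expec K(\mu_1)\le C\delta+W_*$. So \eqref{eq: master} and \eqref{eq: he} imply
\begin{equation}\label{eq: DS}
 \Big|\Delta-\expec\int_0^1S\,dt\Big|\le C\delta L(W_*+\delta)+C\delta\Delta_+ .
\end{equation}
Since $\gamma_2\ge2\gamma_1-Ch^{5/3}$, Proposition \ref{prop: local} with $a=2$ gives $R-\Lambda\cC\le2S+Ch^{5/3}+Che$. Inserting this and \eqref{eq: DS} in \eqref{eq: Wt}, we obtain $W_*^2\le CD+C\delta LW_*$. This proves i). Then ii) follows from \eqref{eq: DS}, because $\Delta_+\le C$.

By \eqref{eq: C small} and $\cC\le1/2$, we have $\cC^2\le C(S+h^2)$ when $e\le e_0$, while $\cC^2\le Ce^2$ otherwise. Thus i) and ii) give $\expec\int_0^1\cC^2dt\le CLD$. By \eqref{eq: moments} and \eqref{eq: drift},
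\[
 H(r,I)-H(r_0,0)-\int_0^\cdot\Lambda\,dI
\]
is the sum of a martingale with variance $O(\delta^2)$ and a drift of rate $O(\cC+\delta)$. Since the price is within $W$ of $H(r,I)$, the martingale $p-p_0-\int_0^\cdot\Lambda\,dI$ has terminal variance at most $CLD$. Its jumps are $\pm d^\pm$, which proves iii).
\end{proof}

We will use the following consequence of Young's inequality: for $x\ge0$,
\begin{equation}\label{eq: young}
 \Delta\le x+C\delta L\sqrt D\quad\Longrightarrow\quad\Delta\le2x+C'\delta^{11/6}L .
\end{equation}

\section{Construction of band strategies}\label{sec: band}

Fix $A\ge0$ and an $\F$-predictable process $\eta$ with $|\eta|\le Ah$. It will be the drift of the order flow. For small $\delta$ we have $\delta|\eta|\le\min(2Ah^2,1/4)$. With $b=b_1(r,Y_{t-})\le C$, define
\[
 G(u)=\min\big\{hJ(u),\ h\varphi(b),\ u/2,\ (1-u)/2\big\},\qquad u\in[0,1].
\]
This function is concave, vanishes at $0$ and $1$, and satisfies $|G'|\le1/2$. The \emph{band strategy with drift $\eta$} is
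\begin{equation}\label{eq: band}
 \lambda^\pm(v)=\beta\Big(1\pm\big[\delta\eta-G'(F(v))\big]\Big),\qquad \theta^\pm=(\lambda^\pm-\beta)_+,\qquad c^\pm=(\beta-\lambda^\pm)_+ .
\end{equation}
Here $F$ starts from the distribution function of $\tv$, is constant between orders, and jumps at an order of sign $\pm$ to
\[
 F^\pm=F\mp G(F)/(1\pm\delta\eta).
\]

Since $\lambda^++\lambda^-=2\beta$, the absence of orders carries no information. If $F$ is the posterior before an order and is continuous, then $F(\tv)$ is conditionally uniform. Bayes' rule then shows that $\bl^\pm=\beta(1\pm\delta\eta)$ and that the new posterior is $F^\pm$, which is again continuous. By induction $F$ is the posterior at all times. We also have $\theta^\pm\le\beta$, so the strategy is admissible, and for small $\delta$
\begin{equation}\label{eq: theta}
 \bar\theta^\pm\le\beta(h\varphi(b)+\delta|\eta|)\le\beta h,\qquad 1-q^\pm=\bar\theta^\pm/\bl^\pm\le h\varphi(b)+Ch^2 .
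\end{equation}

The strategy $\sigma^0$ in Theorem \ref{thm: exist} is the one with $\eta=0$. Under it the order flow has law $\prob^0$. The insider looks at her normal score $z=\Phi^{-1}(F(\tv))$. She does nothing if $|z|<b$, and otherwise trades at rate $z/\sqrt r$, apart from a truncation in the far tails.

\begin{prop}\label{prop: band}
A band strategy, paired with its own rational prices, satisfies
\[
 \Delta\le C\delta^{11/6}L\qquad\text{and}\qquad\sup_t\expec(Y_t-I_t)^2\le C\delta^2L .
\]
\end{prop}

\begin{proof}
We have $Y-I=\int_0^\cdot\eta\,dt+\delta\sum\pm\int_0^\cdot(1-q^\pm)(dN^\pm-\bl^\pm dt)$. So the second bound follows from \eqref{eq: theta}.

Let $u=\Phi(z)$ and $u_*=\min(u,1-u)$. Within distance $2u_*/3$ of $u$ we have $J\ge J(u)/3$ and $|J'|\le C(1+|z|)$. Also $J'''=J'/J^2$, $J''''=-(1+2J'^2)/J^3$, and $J(u)(1+z^2)\le C\omega(u)$. Since $G\le hJ$, Taylor's formula gives
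\[
 \sum(1\pm\delta\eta)\Big[J(u)-J\Big(u\mp\frac{G(u)}{1\pm\delta\eta}\Big)\Big]=\frac{G(u)^2}{J(u)}+O\big(h^4\omega(u)\big).
\]
The linear terms in $\sum\bl^\pm\cB^\pm$ cancel. Moreover $\bl^\pm s^\pm=\beta\int G(F)dx$, and $\delta^{-1}\int G(F)dx\le K(\mu)/\sqrt r$. Substituting in \eqref{eq: R}, and using \eqref{eq: theta} and Lemma \ref{lem: W}, we get
\[
 R\le\frac1{\sqrt r}\int\frac{(J-G/h)^2}{2J}(F(x))\,dx+h\Lambda\varphi(b)+Che .
\]

Where $G=u_*/2$ we have $hJ\ge u_*/2$. There the integrand is at most $2h^2J^3/u_*^2\le Ch^2\omega(u)$, by Mills' ratio. Elsewhere it equals $f(u)=(J(u)-\varphi(b))_+^2/(2J(u))$, and $|f'|\le Cb^3\le Ch$. As $\int f(F)dx=-\int_0^1f'Q\,du$, replacing $F$ by $F_\nu$ changes this integral by at most $ChW$. Finally,
\begin{align*}
 \frac1{\sqrt r}\int f(F_\nu)\,dx&=\int_{-b}^b\frac{(\varphi(z)-\varphi(b))^2}{2\varphi(z)}P'(I+\sqrt rz)\,dz\\
 &=\frac2{15}\varphi(0)P'(I)b^5+O(h^2).
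\end{align*}
Therefore
\[
 R\le\varphi(0)\Big[h\Lambda\Big(1-\frac{b^2}2\Big)+\frac2{15}P'(I)b^5\Big]+Che\le\gamma_1+Ch^{5/3}|Y-I|+Che,
\]
because the middle expression, without its error term, equals $\gamma_1$ when $b=b_1(r,I)$. By \eqref{eq: he} and Proposition \ref{prop: stable} i), $\expec\int_0^1S\,dt\le C\delta L\sqrt D$. Now apply Proposition \ref{prop: stable} ii) and \eqref{eq: young}.
\end{proof}

Next we use band strategies as deviations against other prices. The drift allows the insider to profit from any gap between those prices and Kyle's. This offsets the effect of such a gap on the spread.

\begin{prop}\label{prop: deviate}
There is $A_0>0$, depending only on $P$, with the following property. Let $(\sigma,\mathbf p)$ be a rational pair satisfying \eqref{eq: weak}, with $D$ as in Section \ref{sec: upper}. For $A\ge0$, let $\sigma^A$ be the band strategy with drift $\eta=Ah\operatorname{sgn}(H(r,Y_{t-})-p_t)$. Then
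\[
 \cJ(\sigma^A,\mathbf p)\ge\Pi(\delta)+(A-A_0)X-C\delta L\sqrt D,\qquad X=\expec^0\int_0^1h\,|H(r,Y)-p|\,dt .
\]
\end{prop}

\begin{proof}
Mark with a prime all objects attached to $\sigma^A$ and its own rational prices. By Proposition \ref{prop: band}, $\cJ'\ge\Pi(\delta)-C\delta^{11/6}L$ and $D'\le C\delta^{5/3}$. From \eqref{eq: integrand},
\begin{equation}\label{eq: compare}
 \cJ(\sigma^A,\mathbf p)=\cJ'+\expec'\int_0^1\Big[(p'-p)\eta+\delta\sum(s'^\pm-s^\pm)\bar\theta'^\pm\Big]dt .
\end{equation}
Integrability follows from the estimates below. Let $A_0=1+\sup|P''|/\inf P'$, so that $|\Lambda(r,y)-\Lambda(r,y')|\le A_0|H(r,y)-H(r,y')|$. By Lemma \ref{lem: W} and \eqref{eq: theta},
\begin{align*}
 (p'-p)\eta&\ge Ah|H(r,Y)-p|-Ch(W'+|Y-I'|),\\
 s^\pm&\le\delta\Lambda(r,Y)+\delta A_0\big(|H(r,Y)-p|+W\big)+|d^\pm|,\\
 s'^\pm&\ge\delta\Lambda(r,Y)-C\delta(h+|Y-I'|)-|d'^\pm| .
\end{align*}
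Since $\delta^2\sum\bar\theta'^\pm\le h$, the integrand in \eqref{eq: compare} is at least
\begin{equation}\label{eq: errors}
 (A-A_0)h|H(r,Y)-p|-Ch\big(h+W+W'+|Y-I'|\big)-\delta\beta h\sum\big(|d^\pm|+|d'^\pm|\big).
\end{equation}
Recall that $\int_0^1\beta h^2dt\le CL$. By Propositions \ref{prop: stable} and \ref{prop: band} and the Cauchy--Schwarz inequality, the terms involving $h^2$, $W'$, $|Y-I'|$ and $d'^\pm$ contribute $O(\delta^{11/6}L)$.

The remaining terms require a change of measure. Let $U=d\prob'/d\prob^0$ on $\F_1$, which is the stochastic exponential of $\int\eta\,dY$. Let $\Xi=\int_0^1h^2d(N^++N^-)$. Since $\int_0^1\eta^2dt\le C\delta^2L$, each moment of $U$ under $\prob^0$ is bounded uniformly in $\delta$. Each $L^n(\prob^0)$ norm of $\Xi$ is $O(L)$, and the Burkholder--Davis--Gundy inequality gives $\|U-1\|_{L^4(\prob^0)}\le C\delta\sqrt L$. The density of $\prob'$ with respect to $\prob$ on $\F_1$ is $U\cZ$. By \eqref{eq: weak} and H\"older's inequality,
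\[
 \expec[(U\cZ)^2]=\expec^0[U^2\cZ]\le C,\qquad \expec[(U\cZ)^2\Xi]=\expec^0[U^2\cZ\,\Xi]\le CL .
\]
Hence $\expec'W_t\le CW_*\le C\sqrt D$. Since $\beta\le2\bl'^\pm$, Proposition \ref{prop: stable} iii) also gives
\begin{align*}
 \expec'\int_0^1\beta h|d^\pm|\,dt&\le2\,\expec\Big[U\cZ\int_0^1h|d^\pm|\,dN^\pm\Big]\\
 &\le2\Big(\expec\int_0^1(d^\pm)^2dN^\pm\Big)^{1/2}\big(\expec[(U\cZ)^2\Xi]\big)^{1/2}\le CL\sqrt D .
\end{align*}
Finally, $\expec[\cZ^3]=\expec^0[\cZ^2]\le M$, so $\expec^0|p_t|^{4/3}\le M^{1/3}(\expec p_t^2)^{2/3}\le C$. Thus the first term in \eqref{eq: errors} contributes $(A-A_0)X+O(\delta^2\sqrt L)$.
\end{proof}

\section{Proofs of the main results}\label{sec: proofs}

\begin{proof}[Proof of Theorem \ref{thm: profit}]
Since $S\ge0$, Proposition \ref{prop: stable} ii) gives $\Delta\ge-C\delta L\sqrt D$. If $\Delta<0$, then $D=\delta^{5/3}$, and i) follows. Proposition \ref{prop: deviate} with $A=A_0$ gives $\Delta\le\cL+C\delta L\sqrt D$, and ii) follows from \eqref{eq: young}.
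\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: band}]
By Proposition \ref{prop: stable}, $\expec\int_0^1S\,dt=o(\delta^{5/3})$ and $W_*\le C\delta^{5/6}$. Fix $t_1<1$. By Markov's inequality, outside a set of vanishing $dt\otimes\prob$-measure in $[0,t_1]\times\Omega$ we have, uniformly,
\[
 S=o(\delta^{5/3}),\qquad W\le\delta^{3/4},\qquad \bl^\pm(d^\pm)^2=o(1).
\]
The rest of the argument is deterministic and takes place at such points.

Here $e=O(\delta^{3/4})$, and $\cC=O(\delta)$ by \eqref{eq: C small}. Hence $e(\cC+h)=o(\delta^{5/3})$. From \eqref{eq: I}, $q^\pm k^\pm\ge\beta(1-4\cC)$. So $q^\pm=1-O(\delta)$ and $\bl^\pm\ge\beta/2$, which gives $d^\pm=o(\delta)$. By Lemma \ref{lem: W}, $|y_t-I|=O(\delta^{3/4})$. The statement on the spread follows.

Use the notation in the proof of Proposition \ref{prop: local} with $a=1$, so that $b$ and $\rho$ are of exact order $\delta^{1/3}$. Under $\mu$, all test functions below are evaluated at $(v-m)/\rho$. From \eqref{eq: slack} and $T(g)\ge\gamma_1-Che$,
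\begin{equation}\label{eq: one side}
 \mu\big((1-\psi)\ha^B+(1+\psi)\ha^S\big)=o(\delta^{2/3}).
\end{equation}
Let $\chi\in C_c^\infty(\Real)$. For a small fixed $\tau\in\Real$, apply \eqref{eq: dual} to $g_\tau=g+\tau\delta\chi((\cdot-m)/\rho)$. At $\tau=0$ the right side of \eqref{eq: dual} is at least $\gamma_1-Che=R-o(\delta^{5/3})$. Therefore
\[
 \tau\delta\,\mu\big((\chi-\mu(\chi))\ha\big)\ge T(g_\tau)-T(g)-o(\delta^{5/3}).
\]
By \eqref{eq: g'} and \eqref{eq: local}, locally uniformly in $x$,
\[
 \big(1-g'(m+\rho x)\big)J(F(m+\rho x))=\varphi(0)\Big[1-\frac{b^2}2\max(1,x^2)\Big]+o(b^2).
\]
An integration by parts then gives
\[
 T(g_\tau)-T(g)=\tau h\varphi(0)b^2\int_{|x|>1}x\chi(x)\,dx+O(\tau^2\delta^{5/3})+o(\delta^{5/3}).
\]
Use both signs of $\tau$, let $\delta\downarrow0$, and then let $\tau\to0$. We obtain
\begin{equation}\label{eq: foc}
 \mu(\chi\ha)-\mu(\chi)\mu(\ha)=\frac{\varphi(0)b^2}{\sqrt r}\int_{|x|>1}x\chi(x)\,dx+o(\delta^{2/3}).
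\end{equation}

By \eqref{eq: local}, $\mu(\chi)=\varphi(0)b\int\chi\,dx+o(b)$. Take first a nonzero $\chi\ge0$ supported in $(-1,1)$. Then $\mu(\chi\ha)=o(\delta^{2/3})$ by \eqref{eq: one side}, so \eqref{eq: foc} forces $\mu(\ha)=o(\delta^{1/3})$. Hence the product $\mu(\chi)\mu(\ha)$ may be dropped from \eqref{eq: foc} for every $\chi$.

Now split a general $\chi$ into parts supported in $(-1/2,\infty)$ and $(-\infty,1/2)$. By \eqref{eq: one side}, $\ha^S$ is negligible on the first part and $\ha^B$ on the second. Since $\alpha^B=(1+O(\delta))\ha^B$, we conclude that
\[
 \mu(\chi\alpha^B)=\frac{\varphi(0)b^2}{\sqrt r}\int_1^\infty x\chi(x)\,dx+o(\delta^{2/3}),
\]
and symmetrically for $\alpha^S$. This is vague convergence of nonnegative measures after normalization. It therefore extends to continuous $\chi$ and is stable under locally uniformly convergent increasing changes of variable. By \eqref{eq: local}, $\tv=m+\rho x$ corresponds to $x_t=w_tx+o(1)$, and $\sqrt r\,b=\delta^{1/3}(w_t+o(1))$. Since $w_t$ stays in a compact subset of $(0,\infty)$ for $t\le t_1$, this change of variable gives the first two statements.
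\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: exist}]
Lemma \ref{lem: fixed} provides a strategy $\hat\sigma$ with the following property. Let $\mathbf p$ be the rational pricing rule of the mixture $\sigma=(1-\epsilon)\sigma^0+\epsilon\hat\sigma$, and let $V=\sup_{\sigma'}\cJ(\sigma',\mathbf p)$. Then $\cJ(\hat\sigma,\mathbf p)\ge V-\delta^2$.

We have $\prob\ge(1-\epsilon)\prob^0$ on $\F_1$, so $\cZ\le(1-\epsilon)^{-1}$. Proposition \ref{prop: deviate}, with $A=0$ and with $A=A_0(1+2/\epsilon)$, gives
\[
 \cJ(\sigma^0,\mathbf p)\ge\Pi(\delta)-A_0X-C\delta L\sqrt D,\qquad V\ge\Pi(\delta)+\frac2\epsilon A_0X-C\delta L\sqrt D .
\]
Profit is affine under mixing. Hence
\[
 -\Delta\ge\epsilon\big(V-\Pi(\delta)\big)-A_0X-C\delta L\sqrt D\ge\frac\epsilon2\big(V-\Pi(\delta)\big)-C\delta L\sqrt D\ge-C\delta L\sqrt D .
\]
By \eqref{eq: young}, $\Delta\le C\delta^{11/6}L$, and so $D\le C\delta^{5/3}$. By Theorem \ref{thm: profit} i), $-\Delta\le C\delta^{11/6}L$. The last display now yields $V-\Pi(\delta)\le C\delta^{11/6}L$. Since $\cL=V-\Pi(\delta)+\Delta$, the proof is complete.
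\end{proof}

\appendix
\section{A fixed point argument}

Here $\delta$, $\epsilon$ and $\Theta<\infty$ are fixed, and constants may depend on them. Given $\tv=v$, the law of the order flow under a strategy $\sigma$ has $\prob^0$-density process
\[
 \mathcal E^\sigma_t(v)=\prod_\pm\prod_{u\le t:\,\Delta N^\pm_u=1}\frac{\lambda^\pm_u(v)}\beta\ \exp\Big(-\int_0^t(\lambda^+_u+\lambda^-_u-2\beta)\,du\Big).
\]
It is bounded by $\mathcal E^*=e^{2\beta}(1+\Theta/\beta)^{N^+_1+N^-_1}$, which has all moments. Hence $\cJ(\sigma,\mathbf p)$ is Lipschitz in $\mathbf p\in L^2(dt\otimes\prob^0)$, uniformly in $\sigma$.

A mixture $\sum_ix_i\sigma^i$ is the strategy whose controls are the averages of those of the $\sigma^i$, with weights proportional to $x_i\mathcal E^{\sigma^i}_{t-}(v)$. Its density is $\sum_ix_i\mathcal E^{\sigma^i}$, and its profit is $\sum_ix_i\cJ(\sigma^i,\mathbf p)$. For a mixture $\sigma$ which gives weight $1-\epsilon$ to $\sigma^0$, the rational prices are
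\begin{equation}\label{eq: bayes}
 p_t=\frac{\int v\,\mathcal E^\sigma_{t-}\,d\mu_0}{\int\mathcal E^\sigma_{t-}\,d\mu_0},\qquad p^\pm_t=\frac{\int v\,\lambda^\pm_t\mathcal E^\sigma_{t-}\,d\mu_0}{\int\lambda^\pm_t\mathcal E^\sigma_{t-}\,d\mu_0}.
\end{equation}
The denominators are at least $1-\epsilon$ and $(1-\epsilon)\beta$, respectively. So these prices are bounded by $C\mathcal E^*$.

\begin{lem}\label{lem: fixed}
For every $\tau>0$ there is an admissible $\hat\sigma$ whose profit against the rational prices of $(1-\epsilon)\sigma^0+\epsilon\hat\sigma$ is within $\tau$ of the supremum over all admissible strategies.
\end{lem}

\begin{proof}
Fix $\tau'>0$ and a finitely valued function $\check v$ of $\tv$ with $\expec(\tv-\check v)^2\le\tau'^2$. Divide $[0,1]$ into $n=2^j$ equal cells. Record each cell by one of four symbols: no order, one buy, one sell, or several orders. Call a process \emph{$n$-simple} if, on each cell, it is a function of the record of the preceding cells. Let $\mathcal S_n$ be the finite set of strategies which are $n$-simple for each value of $\check v$ and take values in the vertices of $[0,\Theta]^2\times[0,\beta]^2$.

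The prices \eqref{eq: bayes} depend continuously on the mixture weights. By Kakutani's theorem, there is a mixture $\hat\sigma_n$ of elements of $\mathcal S_n$ which is optimal, among such mixtures, against the rational prices $\mathbf p^n$ of $(1-\epsilon)\sigma^0+\epsilon\hat\sigma_n$. We show that it is nearly optimal among all strategies.

\vspace{1mm}
\noindent\underline{Step 1:} \emph{$\mathbf p^n$ is nearly $n$-simple.} Outside a set of $dt\otimes\prob^0$-measure $O(1/n)$, no cell contains several orders and the current cell contains none before $t$. There, for every $\sigma\in\mathcal S_n$, $\mathcal E^\sigma_{t-}$ is within a factor $e^{O(1/n)}$ of its value at the start of the cell, and that value is a function of $\check v$ and the record. So the contributions of $\hat\sigma_n$ to the numerators and denominators in \eqref{eq: bayes} differ from $n$-simple processes by amounts which tend to zero in measure.

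The contributions of $\sigma^0$ are fixed predictable processes. They have the same property by martingale convergence, since the $\sigma$-fields of $n$-simple sets increase to the predictable $\sigma$-field up to null sets. The denominators are bounded below, and the prices are dominated by $C\mathcal E^*$. Hence, for large $n$, $\mathbf p^n$ is within $\tau'$ in $L^2(dt\otimes\prob^0)$ of an $n$-simple pricing rule, which is bounded by a constant independent of $n$. Replacing $\mathbf p^n$ by this rule, and $\tv$ by $\check v$ in the integrand of \eqref{eq: profit}, changes the profit of every strategy by $O(\tau')$.

\vspace{1mm}
\noindent\underline{Step 2:} \emph{For the modified profit, some element of $\mathcal S_n$ is optimal up to $O(1/n)$.} Let $f_k(u)$ be the modified profit rate in cell $k+1$ under the control $u=(\theta^\pm,c^\pm)$. Define functions $V_k$ of $\check v$ and the record of the first $k$ cells by $V_n=0$ and
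\[
 V_k=V^0_{k+1}+\frac1n\max_u\Big\{f_k(u)+\sum\lambda^\pm(u)\big(V^\pm_{k+1}-V^0_{k+1}\big)\Big\}.
\]
The superscript indicates that cell $k+1$ contains no order, one buy or one sell. The maximum is attained at a vertex. For $n\ge2(\beta+\Theta)$, the $V_k$ are bounded uniformly in $n$.

Take any strategy, and condition on $\tv$ and $\F_{k/n}$. The probability that the next cell contains exactly one order, of sign $\pm$, is the expectation of $\int\lambda^\pm dt$ over the cell, up to $O(n^{-2})$. The probability of several orders is $O(n^{-2})$. Hence the expectation of the profit in the cell plus $V_{k+1}$ is at most $V_k+O(n^{-2})$. For the maximizing vertex it equals $V_k+O(n^{-2})$. Summing over $k$ proves the claim of this step.

Consequently $\hat\sigma_n$ is optimal against $\mathbf p^n$ up to $O(\tau')+O(1/n)$. Choose $\tau'$ small, and then $n$ large.
\end{proof}

\end{document}
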